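# A short convergence proof for primal-dual matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the constraint generation method of Xin and Jaakkola for trace-norm regularized matrix completion converges at rate $O(1/r)$ in the number of constraints. The proof evaluates the Lagrangian at two points, which bounds the distance between consecutive dual solutions from above and from below. It takes no derivative of the objective, needs no smoothness estimate for it, and selects no step size. The constant is explicit, and the loss need not be strictly convex.

## 1 Introduction

Matrix completion asks for the missing entries of a matrix, such as a table of ratings, when only a few are observed. A standard approach favors low rank predictions by penalizing the trace norm (e.g., [4, 12]). The dual problem has only one variable per observation, but infinitely many constraints. Xin and Jaakkola [13] solve it by repeatedly adding the most violated constraint and re-optimizing. Their main theorem (Theorem 4.1 of [13]) states that the error after $r$ constraints is $O(1/r)$.

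Our subject is the proof of this theorem. The original argument follows the conditional gradient pattern [6]: bound the objective above by a quadratic, take a trial step along the new direction, and tune its length. The same pattern underlies the rates for related methods over the trace-norm ball [7], with gauge penalties [14], and over cones [9]. Oustry and Cerulli [10] use it for constraint generation with a strongly convex objective and linear constraints on a compact domain.

The main cost of this route is the quadratic bound. The objective in [13] is the value of an inner maximization, and its gradient is quadratic in the maximizer. To see that this gradient is Lipschitz, one has to control both the size of the maximizer and its dependence on the multipliers. The Lipschitz property is asserted in [13] without proof.

We show here that this whole step can be dropped. The new dual solution satisfies the old constraints, so a long move lowers the objective by a large amount. It also satisfies the new constraint, so a short move means that the old solution was nearly feasible and its value nearly optimal. Each statement follows from one substitution into the Lagrangian.

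The idea of estimating a step from both sides is not ours. The closest precedent we know is the core-set argument of Bădoiu and Clarkson [1] for the smallest enclosing ball. Related estimates appear for Haugazeau-type outer approximation [3, 5, 11] and for the null steps of bundle methods [8]. Those works concern other algorithms. Our contribution is to apply the idea directly to the Lagrangian of [13], where it needs no gradient, strictly feasible point or bounded domain. The closing summation is classical and also appears in [13].

## 2 Trace norm regularization and its dual

Let $Y$ be an $n\times m$ matrix with observed entries $(u,i)\in D$, and let $\lambda>0$. The estimation problem is to minimize

$$J(W)=\sum_{(u,i)\in D}\mathrm{Loss}(Y_{u,i}-W_{u,i})+\lambda\|W\|_* . \tag{1}$$

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the trace, Frobenius and spectral norms, and $\|\cdot\|$ for the Euclidean norm of a vector. We assume that $\mathrm{Loss}:\mathbb R\to\mathbb R$ is convex and has a $\beta$-Lipschitz derivative, $\beta>0$. Strict convexity, which is also assumed in [13], will not be needed.

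Throughout, $Q$ ranges over the $n\times m$ matrices that vanish outside $D$. The dual problem is to maximize

$$g(Q)=\mathrm{tr}(Q^TY)-\sum_{(u,i)\in D}\mathrm{Loss}^*(Q_{u,i}) \tag{2}$$

subject to $\|Qb\|\le\lambda$ for all unit vectors $b$. Here $\mathrm{Loss}^*(q)=\sup_z\{qz-\mathrm{Loss}(z)\}$, so $g$ may take the value $-\infty$. We will not use the equality of the primal and dual optimal values.

## 3 The primal-dual algorithm

### 3.1 The Lagrangian

For a positive semi-definite $m\times m$ matrix $B$, define

$$\mathcal L(Q,B)=g(Q)+\tfrac12\,\mathrm{tr}\big((\lambda^2I-Q^TQ)B\big),\qquad F(B)=\max_Q\mathcal L(Q,B). \tag{3}$$

This $F$ is the objective in equation (19) of [13].

We use two textbook facts [2, Theorems 5.26 and 5.25]. First, the conjugate of a convex function with $\beta$-Lipschitz derivative is $1/\beta$-strongly convex, meaning that it stays convex when $\|x\|^2/(2\beta)$ is subtracted. Second, a proper, closed, $1/\beta$-strongly convex function $h$ on a Euclidean space has a unique minimizer $x_0$, and $h(x)\ge h(x_0)+\|x-x_0\|^2/(2\beta)$ for all $x$.

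Since $\mathrm{tr}(Q^TQB)$ is convex in $Q$, the first fact lets us apply the second to $-\mathcal L(\cdot,B)$. Thus the maximum in (3) is attained at a unique $Q(B)$, and

$$\mathcal L(Q,B)\le F(B)-\frac{1}{2\beta}\|Q-Q(B)\|_F^2\qquad\text{for all }Q. \tag{4}$$

For the squared loss, this amounts to completing the square.

### 3.2 Generating the constraints

The algorithm maintains $B^r$ and $Q^r=Q(B^r)$, starting from $B^0=0$. Iteration $r\ge1$ has two parts.

**Separation.** Choose a unit leading eigenvector $b^r$ of $(Q^{r-1})^TQ^{r-1}$, so that

$$\|Q^{r-1}b^r\|=\|Q^{r-1}\|_2 . \tag{5}$$

**Re-optimization.** Choose new weights $\xi^1,\dots,\xi^r\ge0$ such that $B^r=\sum_{l\le r}\xi^lb^l(b^l)^T$ and $Q^r=Q(B^r)$ satisfy

$$\|Q^rb^l\|\le\lambda,\qquad \xi^l\big(\lambda^2-\|Q^rb^l\|^2\big)=0,\qquad l=1,\dots,r. \tag{6}$$

These feasibility and complementary slackness conditions are also the starting point of the analysis in [13]. The second one makes the trace term in (3) vanish, so $F(B^r)=g(Q^r)$.

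## 4 Step lengths and convergence

As in [13], let $B^*$ be a minimizer of $F$ over the positive semi-definite matrices. Put

$$\epsilon_r=F(B^r)-F(B^*)\ge0,\qquad c=\Big(\lambda+\sqrt{\beta\epsilon_0/2}\Big)\,\mathrm{tr}(B^*).$$

**Theorem 4.1.** *For every $r\ge1$, we have $F(B^r)-F(B^*)\le 2\beta c^2/r$.*

*Proof.* Let $d=\|Q^{r+1}-Q^r\|_F$, where $r\ge 0$. Since $Q^{r+1}$ satisfies the old constraints, the trace term of $\mathcal L(Q^{r+1},B^r)$ is non-negative. By (4),

$$F(B^{r+1})=g(Q^{r+1})\le\mathcal L(Q^{r+1},B^r)\le F(B^r)-\frac{d^2}{2\beta}. \tag{7}$$

In particular, the errors do not increase, and $d^2\le2\beta\epsilon_0$.

Since $Q^{r+1}$ satisfies the new constraint, the triangle inequality gives $\|Q^r\|_2=\|Q^rb^{r+1}\|\le\lambda+d$. Hence

$$F(B^*)\ge\mathcal L(Q^r,B^*)\ge g(Q^r)-\frac{(\lambda+d)^2-\lambda^2}{2}\,\mathrm{tr}(B^*)\ge F(B^r)-cd. \tag{8}$$

Using (8) and then (7),

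$$\epsilon_r\epsilon_{r+1}\le\epsilon_r^2\le c^2d^2\le2\beta c^2(\epsilon_r-\epsilon_{r+1}). \tag{9}$$

If $\epsilon_k>0$, divide by $\epsilon_r\epsilon_{r+1}$ and sum over $r<k$ to get $k\le2\beta c^2(1/\epsilon_k-1/\epsilon_0)$. Thus $\epsilon_k\le2\beta c^2/k$. ∎

## 5 Variants of the algorithm and the bound

The proof above is complete. We now check that it covers other ways of specifying the iteration, and give a second form of the constant.

**Exact minimization over the weights.** One may instead define $B^r$ as a minimizer of $F$ over the cone generated by $b^l(b^l)^T$, $l\le r$. Conditions (6) are the usual optimality conditions for that problem, and they too follow from (4).

Write $B=B^r$ and $Q=Q(B)$. Take $H$ in the cone, and let $Q_t=Q((1-t)B+tH)$ for $0<t<1$. Minimality gives $F(B)\le(1-t)\mathcal L(Q_t,B)+t\mathcal L(Q_t,H)$. By (4),

$$\frac{1-t}{2\beta t}\|Q_t-Q\|_F^2\le\mathcal L(Q_t,H)-F(B)\le F(H)-F(B).$$

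So $Q_t\to Q$ as $t\to0$, and upper semicontinuity of $g$ gives $\mathcal L(Q,H)\ge F(B)=\mathcal L(Q,B)$. Taking $H=B+b^l(b^l)^T$ yields feasibility. Taking $H=0$ then yields complementary slackness.

**Tightened or discarded constraints.** The argument in [13] uses only two properties of the updates:

$$F(B^r)=g(Q^r),\qquad F(B^{r+1})\le\inf_{\xi\ge0}F(B^r+\xi bb^T),\quad\text{where } b=b^{r+1}.$$

These leave room to alter the old constraints, and they also suffice for Theorem 4.1. Redefine $d=\max\{\|Q^r\|_2-\lambda,0\}$, so that $\|Q^r\|_2\le\lambda+d$ holds automatically. We only need the conclusion of (7), which is immediate if $d=0$. Otherwise, take $\xi=d/(\beta\lambda)$. For any $Q$, with $t=\|Qb\|$, inequality (4) gives

$$\mathcal L(Q,B^r+\xi bb^T)\le F(B^r)-\frac{(\lambda+d-t)^2}{2\beta}+\frac{\xi}{2}(\lambda^2-t^2).$$

The right side is concave in $t$ and stationary at $t=\lambda$, where it equals $F(B^r)-d^2/(2\beta)$. This proves the conclusion of (7), and (8) and (9) follow as before.

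**A constant in terms of the primal.** For any $n\times m$ matrix $W$, the definition of the conjugate and the bound $\|Q^r\|_2\le\lambda+d$ give

$$J(W)\ge g(Q^r)-\mathrm{tr}\big((Q^r)^TW\big)+\lambda\|W\|_*\ge F(B^r)-d\,\|W\|_* .$$

Use this in place of (8), with $\epsilon_r=F(B^r)-J(W)$ and $c=\|W\|_*$. Then (9) holds as long as these non-increasing errors are positive, and therefore

$$F(B^r)\le J(W)+\frac{2\beta\|W\|_*^2}{r}. \tag{10}$$

This constant has the same form as the one in [10, Theorem 5] for linear constraints.

## 6 Discussion

To obtain a sufficient decrease, the original proof relies on differentiability of $F$, a bound on $Q(B)$, Lipschitz continuity of the gradient, the resulting quadratic upper bound, and an optimized trial step. Line (7) and a triangle inequality replace all five. Line (8) is the gap estimate of [13], obtained by substitution instead of through the gradient. The strong concavity in (4) is not an added ingredient, since it is also the usual source of smoothness for a function such as $F$ (cf. [10, Lemma 1]).

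A conditional gradient analysis of $J$, in the manner of [14], would avoid smoothness of $F$. It would still need a quadratic bound and a trial step, along with a duality argument relating $F(B^r)$, $F(B^*)$ and $Q^r$ to primal quantities. The proof in Section 4 needs none of these, because it compares $Q^r$ with the point that the algorithm computes next.

## References

[1] M. Bădoiu and K. L. Clarkson, *Smaller core-sets for balls*, SODA, 2003.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[3] A. Beck and S. Sabach, *A first order method for finding minimal norm-like solutions of convex optimization problems*, Mathematical Programming 147, 2014.

[4] E. J. Candès and B. Recht, *Exact matrix completion via convex optimization*, Foundations of Computational Mathematics 9, 717–772, 2009.

[5] C. W. Combettes and S. Pokutta, *Complexity of linear minimization and projection on some sets*, arXiv:2101.10040, 2021.

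[6] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Research Logistics Quarterly 3, 95–110, 1956.

[7] M. Jaggi and M. Sulovský, *A simple algorithm for nuclear norm regularized problems*, ICML, 2010.

[8] J. Liang and R. D. C. Monteiro, *A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes*, arXiv:2003.11457, 2020.

[9] F. Locatello, M. Tschannen, G. Rätsch and M. Jaggi, *Greedy algorithms for cone constrained optimization with convergence guarantees*, NIPS, 2017.

[10] A. Oustry and M. Cerulli, *Convex semi-infinite programming algorithms with inexact separation oracles*, Optimization Letters 19(3), 437–462, 2025.

[11] C. H. J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247, 2015.

[12] N. Srebro, J. Rennie and T. Jaakkola, *Maximum-margin matrix factorization*, Advances in Neural Information Processing Systems 17, 2005.

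[13] Y. Xin and T. Jaakkola, *Primal-dual methods for sparse constrained matrix completion*, AISTATS, PMLR 22, 1323–1331, 2012.

[14] Y. Yu, X. Zhang and D. Schuurmans, *Generalized conditional gradient for sparse estimation*, Journal of Machine Learning Research 18, 2017.
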